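# A Short Proof of a Corrected Loss Bound for Bipartite Network Embedding

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a bipartite graph with node sets $U$ and $V$, the GEBE framework of Yang, Shi, Huang, and Xiao embeds the nodes using the top $k$ eigenpairs of a multi-hop matrix $\mathbf H$. Its main theorem bounds the loss of this embedding. We show that the theorem is false as printed, so it has no proof at its printed strength. We then give a short proof of a corrected bound, in which only the printed constant $2$ changes. It becomes $4(|U|-1)$ when every diagonal entry of $\mathbf H$ exceeds the largest discarded eigenvalue, and $32(|U|-1)$ whenever the loss is defined. The first constant is optimal for every $|U|\ge2$, already at $k=1$. The proof evaluates one quadratic form. The guarantee stated for the randomized variant GEBE$^p$ also fails, and we prove a replacement that assumes a singular value gap and the success of the randomized SVD.

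**KEYWORDS:** Bipartite Graphs; Network Embedding; Cosine Similarity; Low-Rank Approximation

## 1 INTRODUCTION

Bipartite network embedding assigns a short vector to each node of a bipartite graph. GEBE [11] asks two things of these vectors. Dot products across the two sides should reproduce a *multi-hop heterogeneous proximity* (MHP), and cosines within one side should reproduce a *multi-hop homogeneous similarity* (MHS). We take its main theorem to be [11, Theorem 3.1], on which both of its algorithms rest. That theorem bounds the total error of a truncated eigendecomposition on the two tasks.

The MHP error is easy to bound. The difficulty lies in the MHS error, because truncation changes the lengths by which the vectors are normalized. The argument in [11] passes over this change and thereby omits a factor of order $|U|$. A graph with six nodes already violates the printed bound. We know of no earlier correction or other proof.

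We therefore cannot prove the theorem as printed, and we prove a corrected version instead. Our argument needs neither the Eckart–Young theorem nor the auxiliary full-rank solution used in [11]. It treats one pair of nodes at a time and uses a single test vector to handle the normalization.

Our contributions are as follows.

- We prove the loss bound with $4(|U|-1)$ in place of $2$ when each diagonal entry of $\mathbf H$ exceeds its $(k+1)$-th eigenvalue, and with $32(|U|-1)$ whenever the loss is defined (Theorem 4.2). We also give a condition under which the printed bound holds (Corollary 4.3).
- We show that $4(|U|-1)$ cannot be lowered for $k=1$ (Theorem 6.1). For Poisson weights and each fixed $k$, no embedding at all meets the printed bound on long unweighted cycles (Theorem 6.2).
- We refute the guarantee for GEBE$^p$ in [11, Theorem 5.1] (Theorem 6.3). We prove a replacement that assumes a singular value gap and the per-vector accuracy of the randomized SVD (Theorem 5.1).

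All proofs are in Appendix A. The proof of the main result consists of the first two proofs there.

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries

Let $G=(U,V,E)$ be a bipartite graph with $n=|U|$, $m=|V|$, and non-negative weight matrix $\mathbf W\in\mathbb R^{n\times m}$. The embedding dimension $k$ satisfies $1\le k<n$.

**Notations.** We write $\mathbf M[i]$ for row $i$ of a matrix, $\mathbf M[i,l]$ for an entry, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The relation $\mathbf M\preceq\mathbf N$ means that $\mathbf N-\mathbf M$ is positive semidefinite (PSD). The all-ones square matrix is $\mathbf J$, and $\mathbf e_i$ is a standard basis vector.

### 2.2 The Two Measures

Given weights $\omega(\ell)\ge0$, put $f(x)=\sum_{\ell=0}^{\tau}\omega(\ell)x^\ell$, and assume that the sum converges on the spectrum of $\mathbf W\mathbf W^\top$. Define

$$\mathbf H=f(\mathbf W\mathbf W^\top),\qquad h_i=\mathbf H[i,i],\qquad s_{il}=\frac{\mathbf H[i,l]}{\sqrt{h_ih_l}}.$$

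The matrix $\mathbf H$ is PSD. The MHS of $u_i$ and $u_l$ is $s_{il}$, and the MHP matrix is $\mathbf H\mathbf W$. The three instantiations in [11] are Uniform, $\omega(\ell)=1/\tau$; Geometric, $\omega(\ell)=\alpha(1-\alpha)^\ell$; and Poisson, $\omega(\ell)=e^{-\lambda}\lambda^\ell/\ell!$. Unless stated otherwise, the last two have $\tau=\infty$. In particular, the Poisson instantiation has $f(x)=e^{\lambda(x-1)}$.

### 2.3 The Objective Function

For embeddings $\mathbf U\in\mathbb R^{n\times k}$ and $\mathbf V\in\mathbb R^{m\times k}$, let $\hat s_{il}$ be the cosine between $\mathbf U[i]$ and $\mathbf U[l]$. The squared distance between the two normalized rows is $2(1-\hat s_{il})$, so the loss in [11, Eq. (9)] equals

$$\mathcal L(\mathbf U,\mathbf V)=\frac{\|\mathbf U\mathbf V^\top-\mathbf H\mathbf W\|_F^2}{nm}+\frac1{n^2}\sum_{i\ne l}4(s_{il}-\hat s_{il})^2. \tag{1}$$

The sum runs over ordered pairs. The loss is defined only if $\mathbf U$ has no zero row.

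Let $\mathbf Z_k$ and $\mathbf\Lambda_k$ hold the top $k$ orthonormal eigenvectors and the top $k$ eigenvalues of $\mathbf H$, and let $\sigma$ be its $(k+1)$-th eigenvalue. The GEBE embedding is

$$\mathbf U^*=\mathbf Z_k\sqrt{\mathbf\Lambda_k},\qquad \mathbf V^*=\mathbf W^\top\mathbf U^*.$$

Put $\mathbf A=\mathbf U^*\mathbf U^{*\top}$, $\mathbf R=\mathbf H-\mathbf A$, and $a_i=\mathbf A[i,i]$. The spectral theorem gives

$$\mathbf 0\preceq\mathbf R\preceq\sigma\mathbf I,\qquad\text{and hence}\qquad h_i-\sigma\le a_i\le h_i. \tag{2}$$

Finally, for $C>0$ define

$$\mathcal B(C)=\frac{\sigma^2}{n}\left(\frac{\|\mathbf W\|_F^2}{m}+\frac1n\sum_{i=1}^n\frac{C}{(h_i-\sigma)^2}\right),$$

read as $+\infty$ if some $h_i=\sigma$. The assertion of [11, Theorem 3.1] is that $\mathcal L(\mathbf U^*,\mathbf V^*)\le\mathcal B(2)$.

## 3 SOLUTION OVERVIEW

We begin with a small graph on which that assertion fails.

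**Running Example.** Take the complete bipartite graph with $n=4$, $m=2$, and all weights equal to $\sqrt{(\ln5)/8}$. Use $k=1$ and the Poisson instantiation with $\lambda=1$, the default value in [11]. Then

$$\mathbf W\mathbf W^\top=\tfrac{\ln5}{4}\mathbf J,\qquad \mathbf H=(\mathbf I+\mathbf J)/e.$$

Thus $\sigma=1/e$, $h_i=2/e$, and $s_{il}=1/2$ for $i\ne l$. The top eigenvector is constant, so $\hat s_{il}=1$ and $\mathbf R\mathbf W=\mathbf 0$. Therefore

$$\mathcal L(\mathbf U^*,\mathbf V^*)=\frac34,\qquad\text{whereas}\qquad \mathcal B(2)=\frac{\ln5}{8e^2}+\frac12<0.53.$$

The example locates the faulty step. With $\mathbf D=\operatorname{diag}(h_i^{-1/2})$ and $\widehat{\mathbf D}=\operatorname{diag}(a_i^{-1/2})$, the first inequality in [11, Eq. (24)] amounts to

$$\|\widehat{\mathbf D}\mathbf A\widehat{\mathbf D}-\mathbf D\mathbf H\mathbf D\|_F^2\le\|\widehat{\mathbf D}(\mathbf A-\mathbf H)\widehat{\mathbf D}\|_F^2.$$

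Here the left side is $3$ and the right side is $48/25$. Changing the normalization moves all $n(n-1)$ off-diagonal cosines at once, and the right side does not account for this.

We avoid comparing the two normalizations. Instead, we test $\mathbf H\preceq\mathbf A+\sigma\mathbf I$ on the vectors $\mathbf e_i/\sqrt{a_i}\pm\mathbf e_l/\sqrt{a_l}$. These have the right scaling for $\mathbf A$. For $\mathbf H$ the scaling is too large, which can only increase the quadratic form and so works in our favor.

## 4 A GENERAL BOUND: GEBE

### 4.1 A Pairwise Estimate

The test vectors give the following estimate for each pair of nodes.

**Lemma 4.1.** *If $\mathbf U^*$ has no zero row, then its cosines satisfy, for all $i\ne l$,*

$$2\,|s_{il}-\hat s_{il}|\le\frac{\sigma}{a_i}+\frac{\sigma}{a_l}.$$

### 4.2 Analysis

Squaring and summing yields the main result.

**Theorem 4.2.** *Suppose that $\mathbf U^*$ has no zero row, so that its loss is defined.*

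*(i) If $h_i>\sigma$ for all $i$, then $\mathcal L(\mathbf U^*,\mathbf V^*)\le\mathcal B\big(4(n-1)\big)$.*

*(ii) Without further assumptions, $\mathcal L(\mathbf U^*,\mathbf V^*)\le\mathcal B\big(32(n-1)\big)$.*

Part (ii) covers every input on which the printed statement has a meaning. Both parts keep the printed MHP term. Section 6 shows that the constant in (i) is optimal and that the one in (ii) has the optimal order in $n$. We do not claim that $32$ is optimal.

The MHP term has some slack, which sometimes absorbs the entire MHS error.

**Corollary 4.3.** *If $h_i>\sigma$ for all $i$ and $\sum_i(h_i-\sigma)^{-2}\le\|\mathbf Z_k^\top\mathbf W\|_F^2/(4m)$, then the printed bound $\mathcal L(\mathbf U^*,\mathbf V^*)\le\mathcal B(2)$ holds.*

## 5 A SPECIALIZED BOUND: GEBE$^p$

### 5.1 Algorithm

In this section $f(x)=e^{\lambda(x-1)}$ with $\lambda>0$, and $\mu_1\ge\dots\ge\mu_n$ are the eigenvalues of $\mathbf W\mathbf W^\top$. GEBE$^p$ runs the randomized block Krylov method of Musco and Musco [5] on $\mathbf W$, with error parameter $\epsilon\in(0,1)$. This returns orthonormal vectors $\mathbf z_1,\dots,\mathbf z_k$ with Rayleigh quotients $\theta_i=\mathbf z_i^\top\mathbf W\mathbf W^\top\mathbf z_i$. By [5, Theorem 1], with high probability

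$$|\mu_i-\theta_i|\le\epsilon\mu_{k+1}\qquad(1\le i\le k). \tag{3}$$

The output $\mathbf U$ has columns $\sqrt{f(\theta_i)}\,\mathbf z_i$, and $\mathbf V=\mathbf W^\top\mathbf U$.

### 5.2 Analysis

For $r=1,2$, let

$$\Delta_r=\sum_{i=1}^k\Big(f(\mu_i)^r-f(\mu_i-\epsilon\mu_{k+1})^r\Big).$$

With its omitted transposes restored, [11, Theorem 5.1] asserts that

$$\|\mathbf U^*\mathbf U^{*\top}-\mathbf U\mathbf U^\top\|_F^2\le\Delta_1,\qquad \|\mathbf U^*\mathbf V^{*\top}-\mathbf U\mathbf V^\top\|_F^2\le\mu_1\Delta_1. \tag{4}$$

Theorem 6.3 refutes both inequalities. The following statement replaces them.

**Theorem 5.1.** *Whenever (3) holds,*

$$\|\mathbf H-\mathbf U\mathbf U^\top\|_F^2\le\|\mathbf H-\mathbf U^*\mathbf U^{*\top}\|_F^2+\Delta_2.$$

*If also $\mu_k>\mu_{k+1}$, then both inequalities in (4) hold with $\Delta_1$ replaced by*

$$\frac{\Delta_2}{1-e^{-\lambda(\mu_k-\mu_{k+1})}}.$$

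## 6 LOWER BOUNDS

### 6.1 Complete Bipartite Graphs

A generalization of the running example shows that the constant in Theorem 4.2(i) is exact.

**Theorem 6.1.** *Fix any of the three instantiations, with $1\le\tau\le\infty$ ($\tau$ finite in the Uniform case). Let $k=1$, $n\ge2$, and $0<C<4(n-1)$. There is a complete bipartite graph with $|U|=n$ and equal edge weights on which $h_i>\sigma$ for all $i$, and on which every embedding whose loss is defined has $\mathcal L(\mathbf U,\mathbf V)>\mathcal B(C)$.*

In particular, the printed bound fails for every $n\ge2$, and no absolute constant can replace $2$.

### 6.2 Unweighted Cycles

The failure does not depend on small edge weights or on $k=1$.

**Theorem 6.2.** *Fix $k$ and use the Poisson instantiation with $\lambda=1$. On the unweighted cycle with $2n$ nodes, as $n\to\infty$,*

$$\mathcal B(C)=O\big((1+C)/n\big).$$

*However, every $k$-dimensional embedding whose loss is defined, including $(\mathbf U^*,\mathbf V^*)$, has loss at least $4/k-o(1)$.*

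Hence, for each fixed $k$, any valid constant $C$ must grow linearly with $n$.

### 6.3 Weighted Matchings

The last result concerns the actual output of GEBE$^p$. It also shows that the denominator in Theorem 5.1 cannot be dropped.

**Theorem 6.3.** *Let $k=1$, and fix $\lambda>0$ and $\epsilon,\delta\in(0,1)$. There is a weighted perfect matching with $\mu_1>\mu_2$ on which, with probability at least $1-\delta$, both inequalities in (4) fail. They fail even with $\Delta_1$ replaced by $\Delta_2$.*

## 7 RELATED WORK

**Bipartite Network Embedding.** The objective, the embedding, and the form of $\mathcal B$ come from [11], as does the submultiplicativity step that we use for the MHP term. The closest result to Lemma 4.1 that we know is due to Yang and Shi [10, Theorem 3.2]. For a different multi-hop matrix, they state two-sided pairwise bounds on distances between normalized truncated rows, in terms of the first discarded singular value and the row norms. They do not treat the loss (1). The two ingredients of our lemma are classical: polarization, and the fact that radial projection onto the unit ball does not increase distances. The trace and rank estimate in Theorem 6.2 is the one behind the Welch bound [9].

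**Low-Rank Approximation of Matrix Functions.** Persson and Kressner [7] and Persson, Meyer, and Musco [8] transfer low-rank guarantees from a matrix to operator monotone functions of it. The former use an operator Jensen inequality, and the latter control the error through a difference of squared Frobenius norms. The first part of Theorem 5.1 uses the same two ideas for the convex exponential. Persson, Chen, and Musco [6] analyze a different Krylov method that applies to general functions.

**Singular Value Gaps.** It is known that the low-rank approximation error can be controlled without a gap [2], while the sensitivity of the best approximation itself depends on one [1]. The two parts of Theorem 5.1 reflect this distinction. The second part stretches the residual while keeping the nearest point fixed, a standard device for nearest-point maps (see Federer [4]).

## 8 CONCLUSION

The loss bound of GEBE is false as printed. It holds, whenever the loss is defined, once its MHS term is enlarged by a factor of order $|U|$, and this order is necessary. The corrected bound follows from one test vector per pair of nodes and sign. Its constant is exact when the diagonal of $\mathbf H$ exceeds $\sigma$, while the best constant without that condition remains open. These results concern the stated guarantees of [11] and do not bear on its experimental findings.

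## A PROOFS

**Proof of Lemma 4.1.** Fix a sign $\xi=\pm1$. Let $\mathbf y=\mathbf e_i/\sqrt{a_i}+\xi\,\mathbf e_l/\sqrt{a_l}$ and $p_j=\sqrt{h_j/a_j}$. We have $p_j\ge1$ by (2), and $|s_{il}|\le1$ because $\mathbf H$ is PSD. Hence

$$\mathbf y^\top\mathbf A\mathbf y=2(1+\xi\hat s_{il}),$$

$$\mathbf y^\top\mathbf H\mathbf y=(p_i-p_l)^2+2p_ip_l(1+\xi s_{il})\ge2(1+\xi s_{il}).$$

Subtracting and using (2) gives

$$2\xi(s_{il}-\hat s_{il})\le\mathbf y^\top\mathbf R\mathbf y\le\sigma\|\mathbf y\|_2^2=\sigma/a_i+\sigma/a_l.$$

This holds for both signs. □

**Proof of Theorem 4.2.** Since $\mathbf U^*\mathbf V^{*\top}-\mathbf H\mathbf W=-\mathbf R\mathbf W$, the first term of (1) is at most $\sigma^2\|\mathbf W\|_F^2/(nm)$.

For the second term, let $b_i=\min\{8,\sigma^2/a_i^2\}$. Then

$$4(s_{il}-\hat s_{il})^2\le2b_i+2b_l.$$

Indeed, if $b_i$ or $b_l$ equals $8$, this holds because the left side is at most $16$. Otherwise it follows from Lemma 4.1 and $(x+y)^2\le2x^2+2y^2$. Summing over ordered pairs gives

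$$\mathcal L(\mathbf U^*,\mathbf V^*)\le\frac{\sigma^2\|\mathbf W\|_F^2}{nm}+\frac{4(n-1)}{n^2}\sum_ib_i. \tag{5}$$

If $h_i>\sigma$, then $b_i\le\sigma^2/(h_i-\sigma)^2$ by (2), which proves (i). If $h_i<\sigma$, then $0<\sigma-h_i<\sigma$, so $b_i\le8\le8\sigma^2/(h_i-\sigma)^2$. If $h_i=\sigma$, the bound is infinite. This proves (ii). □

**Proof of Corollary 4.3.** By (2), $\mathbf U^*$ has no zero row. Since $\mathbf R=\mathbf R(\mathbf I-\mathbf Z_k\mathbf Z_k^\top)$, we have

$$\|\mathbf R\mathbf W\|_F^2\le\sigma^2\big(\|\mathbf W\|_F^2-\|\mathbf Z_k^\top\mathbf W\|_F^2\big).$$

So we may subtract $\sigma^2\|\mathbf Z_k^\top\mathbf W\|_F^2/(nm)$ from the right side of (5). By hypothesis, this quantity is at least $\frac{4\sigma^2}{n}\sum_i(h_i-\sigma)^{-2}$, which is at least the second term of (5). □

**Proof of Theorem 5.1.** We need one classical result.

*Theorem A.1 (Eckart–Young [3]). Let $\mathbf M$ be PSD, and let $\mathbf M_k$ retain its $k$ largest eigenvalues and their eigenvectors. Then $\|\mathbf M-\mathbf Y\|_F\ge\|\mathbf M-\mathbf M_k\|_F$ for every $\mathbf Y$ of rank at most $k$.*

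Let $\mathbf Y=\mathbf U\mathbf U^\top$. As $f$ is convex, Jensen's inequality in an eigenbasis of $\mathbf W\mathbf W^\top$ gives $\mathbf z_i^\top\mathbf H\mathbf z_i\ge f(\theta_i)$. Thus $\langle\mathbf H,\mathbf Y\rangle\ge\sum_if(\theta_i)^2=\|\mathbf Y\|_F^2$. Using $\langle\mathbf A,\mathbf R\rangle=0$ and then (3), we get

$$\|\mathbf H-\mathbf Y\|_F^2\le\|\mathbf H\|_F^2-\|\mathbf Y\|_F^2=\|\mathbf R\|_F^2+\sum_{i=1}^k\big(f(\mu_i)^2-f(\theta_i)^2\big)\le\|\mathbf R\|_F^2+\Delta_2.$$

This is the first claim. Expanding $\mathbf H=\mathbf A+\mathbf R$ turns it into

$$\|\mathbf A-\mathbf Y\|_F^2-2\langle\mathbf R,\mathbf Y\rangle\le\Delta_2. \tag{6}$$

Now let $t=f(\mu_k)/f(\mu_{k+1})=e^{\lambda(\mu_k-\mu_{k+1})}>1$. No eigenvalue of $t\mathbf R$ exceeds $f(\mu_k)$, so $\mathbf A$ is also a top-$k$ truncation of $\mathbf A+t\mathbf R$. Theorem A.1 gives $\|\mathbf A+t\mathbf R-\mathbf Y\|_F^2\ge t^2\|\mathbf R\|_F^2$, that is,

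$$2t\langle\mathbf R,\mathbf Y\rangle\le\|\mathbf A-\mathbf Y\|_F^2.$$

Together with (6), this yields $(1-1/t)\|\mathbf A-\mathbf Y\|_F^2\le\Delta_2$. Finally, $\mathbf U^*\mathbf V^{*\top}-\mathbf U\mathbf V^\top=(\mathbf A-\mathbf Y)\mathbf W$ and $\|\mathbf W\|_2^2=\mu_1$, which gives the remaining inequality. □

**Proof of Theorem 6.1.** In each instantiation, $f(0)>0$ and $f$ takes arbitrarily large finite values on $(0,\infty)$. Choose $x>0$ so that

$$\gamma=\frac{f(x)-f(0)}{nf(0)}>0\qquad\text{satisfies}\qquad\frac{C}{\gamma^2}<\frac{4(n-1)}{(1+\gamma)^2}.$$

Give every edge the weight $\sqrt{x/(nm)}$. Then $\mathbf W\mathbf W^\top=(x/n)\mathbf J$ and $\mathbf H=f(0)(\mathbf I+\gamma\mathbf J)$. Hence $\sigma=f(0)$, $h_i-\sigma=\gamma f(0)>0$, and $s_{il}=\gamma/(1+\gamma)$ for $i\ne l$.

In dimension one every cosine is $\pm1$, so $|s_{il}-\hat s_{il}|\ge1/(1+\gamma)$. It follows that

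$$\mathcal L(\mathbf U,\mathbf V)\ge\frac{4(n-1)}{n(1+\gamma)^2},\qquad\text{while}\qquad\mathcal B(C)=\frac{f(0)^2x}{nm}+\frac{C}{n\gamma^2}.$$

The first quantity exceeds the second once $m$ is large. The loss of $(\mathbf U^*,\mathbf V^*)$ is defined because the top eigenvector is constant. □

**Proof of Theorem 6.2.** Here $m=n$ and $\mathbf W=\mathbf I+\mathbf\Pi$, where $\mathbf\Pi$ is the cyclic shift. So $\mathbf H$ is circulant, with eigenvalues $e^{1+2\cos(2\pi j/n)}\in[e^{-1},e^3]$ for $0\le j<n$. Its top eigenvector is constant, so $\mathbf U^*$ has no zero row. All $h_i$ equal $h=\operatorname{tr}(\mathbf H)/n$. As $n\to\infty$,

$$\sigma\to e^3,\qquad h\to\frac1{2\pi}\int_0^{2\pi}e^{1+2\cos\varphi}\,d\varphi<e^3.$$

Therefore $\mathcal B(C)=\frac{\sigma^2}{n}\big(2+C/(h-\sigma)^2\big)=O((1+C)/n)$.

The matrix $\mathbf S=(s_{il})=\mathbf H/h$ satisfies $\|\mathbf S\|_F\le e^4\sqrt n$. For any embedding whose loss is defined, $\widehat{\mathbf S}=(\hat s_{il})$ is PSD with trace $n$ and rank at most $k$. Cauchy–Schwarz applied to its eigenvalues gives $\|\widehat{\mathbf S}\|_F\ge n/\sqrt k$. For large $n$, then,

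$$\mathcal L(\mathbf U,\mathbf V)\ge\frac4{n^2}\|\widehat{\mathbf S}-\mathbf S\|_F^2\ge4\big(k^{-1/2}-e^4n^{-1/2}\big)^2=\frac4k-o(1).\qquad\square$$

**Proof of Theorem 6.3.** For $k=1$, the method of [5, Algorithm 2] draws a standard Gaussian vector $\mathbf g\in\mathbb R^m$ and returns a unit vector $\mathbf z$ in

$$\mathcal K=\operatorname{span}\{(\mathbf W\mathbf W^\top)^j\mathbf W\mathbf g:0\le j\le q\}.$$

The depth $q=\Theta(\log m/\sqrt\epsilon)$ is set by $m$ and $\epsilon$. Take $n=m=2N$, with $N$ so large that $N>q$ and $N>4e^{2\lambda\epsilon}/\delta$. For $\eta\ge0$ and fixed distinct $w_1,\dots,w_N\in(0,1)$, let

$$\mathbf W=\operatorname{diag}\big(\sqrt{1+\eta},\underbrace{1,\dots,1}_{N-1},w_1,\dots,w_N\big).$$

Let $\rho_\eta$ be the squared length of the projection of $\mathbf e_1$ onto $\mathcal K$, so that $\mathbf z[1]^2\le\rho_\eta$.

At $\eta=0$, the first $N$ coordinates of every vector in $\mathcal K$ are proportional to those of $\mathbf g$. Hence $\rho_0\le\mathbf g[1]^2/\sum_{j\le N}\mathbf g[j]^2$, and $\mathbb E\rho_0\le1/N$ by symmetry.

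The last $N$ coordinates of the $q+1$ spanning vectors form a row-scaled Vandermonde matrix. It has rank $q+1$ almost surely and does not depend on $\eta$. So $\rho_\eta$ is almost surely continuous in $\eta$, and bounded convergence gives an $\eta>0$ with $\mathbb E\rho_\eta\le2/N$. By Markov's inequality, with probability at least $1-\delta$,

$$2\rho_\eta<e^{-2\lambda\epsilon}. \tag{7}$$

For this $\eta$, we have $\mu_1=1+\eta$ and $\mu_2=1$. Put $\phi=f(\mu_1)>1$. Then $\mathbf A=\phi\,\mathbf e_1\mathbf e_1^\top$ and

$$\Delta_1=\phi(1-e^{-\lambda\epsilon})\le\phi^2(1-e^{-2\lambda\epsilon})=\Delta_2.$$

Since $\theta_1\le\mu_1$, the $(1,1)$ entry of $\mathbf A-\mathbf U\mathbf U^\top$ is at least $\phi(1-\rho_\eta)\ge0$. Under (7), its square is at least $\phi^2(1-2\rho_\eta)>\Delta_2$. The $(1,1)$ entry of $(\mathbf A-\mathbf U\mathbf U^\top)\mathbf W$ is $\sqrt{\mu_1}$ times as large. Both inequalities in (4) therefore fail, with either $\Delta_1$ or $\Delta_2$. □
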